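# Minimization of error functionals over perceptron networks without chaining

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kůrková bounded the speed at which infima of a continuous functional over networks with $n$ Heaviside perceptrons approach the global minimum. Her theorem rests on Barron's supremum-norm rate $\sqrt{d/n}$, whose usual proof requires metric entropy and chaining. We give a short self-contained proof that uses neither. By Taylor's formula, the normalized size of a random network barely grows when the number of its units is doubled. The rate for $n$ units then follows from the trivial bound for $d$ units.

## 1 Introduction

A network trained on a large sample usually has too few hidden units to interpolate it, so one would like to know how much accuracy this restriction costs. For Heaviside perceptrons with $d$ inputs, the main theorem of Kůrková [7, Theorem 2.5] answers this for every functional that is continuous at its minimum point in the supremum norm. She deduces it from Barron's estimate of uniform approximation [1]. Conversely, her theorem applied to the distance from a fixed function is Barron's estimate. A proof at full strength therefore has to prove that estimate too.

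The difficulty is a logarithm. Random sampling of hidden units and the union bound of Vapnik and Chervonenkis [14] give the rate $\sqrt{d\ln(en/d)/n}$. The standard way to remove the logarithm, going back to Dudley [5], is to bound packing numbers, construct nets at all scales, and control the increments along chains through these nets. The simplest earlier proof known to us, by Csikós and Mustafa [4], keeps these three steps.

In this paper, we replace them by one comparison between $2n$ and $n$ random units. It rests on an elementary fact: a quadratic polynomial has the same average over the four points $(\pm g\pm g')/\sqrt2$ as over the four points $\pm g,\pm g'$. We exploit this by Lindeberg's replacement method [10] applied to a smoothed maximum, a technique we take from Chatterjee [2]. All steps are proved below, and citations serve only to give credit.

## 2 Approximate minimization of error functionals

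Let $\Omega\subseteq\mathcal R^d$ be a nonempty Borel set, for example a compact one. Let $\mathcal M(\Omega)$ be the space of bounded measurable functions on $\Omega$, with the supremum norm $\|\cdot\|$. A *Heaviside perceptron* computes $\vartheta(a\cdot x+b)$, where $a\in\mathcal R^d$, $b\in\mathcal R$, and $\vartheta$ is the characteristic function of $[0,\infty)$. We write $H_d$ for the set of these functions on $\Omega$, and $span_nH_d$ for the set of linear combinations of at most $n$ of them.

Put $G=H_d\cup-H_d$. The *variation with respect to half-spaces* is
$$\|f\|_{H_d}=\inf\{s>0: f/s\in cl\,conv\,G\},$$
with closure in the supremum norm. If $\|f\|_{H_d}=0$, then $f=0$. If $0<\|f\|_{H_d}<\infty$, then $f/\|f\|_{H_d}\in cl\,conv\,G$.

The only geometry we need is Schläfli's count of the regions cut out by hyperplanes [13].

**Proposition 2.1** *For all $g_1,\dots,g_k\in G$ and every real $t\ge1$, the map $x\mapsto(g_1(x),\dots,g_k(x))$ takes at most $t^d(1+1/t)^k$ values.*

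**Proof.** We may ignore signs and take $\Omega=\mathcal R^d$. Let $N(k,d)$ be the largest possible number of values, so that $N(0,d)=N(k,0)=1$. The level sets of $(g_1,\dots,g_{k-1})$ are convex. Hence $g_k$ can split one of them in two only if $g_k$ is nonconstant and its boundary hyperplane meets that set. Restricting $g_1,\dots,g_{k-1}$ to this hyperplane gives
$$N(k,d)\le N(k-1,d)+N(k-1,d-1).$$
The claimed bound is at least 1 and satisfies this recurrence with equality. □

The next proposition takes the place of chaining.

**Proposition 2.2** *Let $g_1,g_2,\dots$ be independent, identically distributed random elements of a finite subset of $G$, with $-g_1$ distributed as $g_1$. Put*
$$r_n=n^{-1/2}\,\mathbb E\|g_1+\dots+g_n\|.$$
*Then for $n\ge d$ and $t=n/d$,*
$$r_{2n}\le r_n+\sqrt d\;t^{-1/6}(5+\ln t).$$

**Proof.** Given $g_1,\dots,g_{2n}$, choose $U_1,\dots,U_n,V_1,\dots,V_n$ independently, each uniformly from a list of four functions:
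$$U_i\ \text{ from }\ (\pm g_{2i-1}\pm g_{2i})/\sqrt2,\qquad V_i\ \text{ from }\ \pm g_{2i-1},\ \pm g_{2i}.$$
Unconditionally, $\sum U_i$ is distributed as $(g_1+\dots+g_{2n})/\sqrt2$, and $\sum V_i$ as $g_1+\dots+g_n$. Thus
$$\sqrt n\,(r_{2n}-r_n)=\mathbb E\Big\|\sum U_i\Big\|-\mathbb E\Big\|\sum V_i\Big\|.\tag{1}$$

Now fix $g_1,\dots,g_{2n}$ and write $\mathbb E'$ for the conditional expectation. Both $U_i$ and $V_i$ have mean zero and norm at most $\sqrt2$. For all $x,x'\in\Omega$,
$$\mathbb E'\,U_i(x)U_i(x')=\tfrac12\big(g_{2i-1}(x)g_{2i-1}(x')+g_{2i}(x)g_{2i}(x')\big)=\mathbb E'\,V_i(x)V_i(x').\tag{2}$$

Let $X\subseteq\Omega$ contain one point for each value of $(g_1,\dots,g_{2n})$. By Proposition 2.1, $card\,X\le t^de^{2n/t}=(e^2t)^d$. For $\beta>0$ and $y$ in the linear span of $g_1,\dots,g_{2n}$, define
$$F(y)=\frac1\beta\ln\sum_{x\in X,\ \sigma=\pm1}e^{\beta\sigma y(x)}.$$
The largest of the $2\,card\,X$ summands is $e^{\beta\|y\|}$, so
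$$\|y\|\le F(y)\le\|y\|+d(3+\ln t)/\beta.\tag{3}$$

Let $w$ lie in the same span, with $\|w\|\le\sqrt2$. Give the pairs $(x,\sigma)$ probabilities proportional to $e^{\beta\sigma(y+\tau w)(x)}$. The first three derivatives of $\tau\mapsto F(y+\tau w)$ are then the mean of $\sigma w(x)$, $\beta$ times its variance, and $\beta^2$ times its third central moment. In absolute value, this moment is at most $2\|w\|$ times the variance, hence at most $2\|w\|^3<6$.

By Taylor's formula, for fixed $y$ the value $F(y+w)$ thus differs by at most $\beta^2$ from a polynomial of degree at most two in $(w(x))_{x\in X}$. By (2) and the vanishing of the means, this polynomial has the same expectation at $U_i$ as at $V_i$. Therefore
$$\mathbb E'F(y+U_i)\le\mathbb E'F(y+V_i)+2\beta^2.$$
Apply this with $y=\sum_{j<i}U_j+\sum_{j>i}V_j$, which is conditionally independent of $(U_i,V_i)$, and add over $i$. The sum telescopes to $\mathbb E'F(\sum U_i)\le\mathbb E'F(\sum V_i)+2n\beta^2$. Using (3), averaging over $g_1,\dots,g_{2n}$, and using (1), we obtain
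$$\sqrt n\,(r_{2n}-r_n)\le d(3+\ln t)/\beta+2n\beta^2.$$
For $\beta=t^{-1/3}$ the right-hand side is $d\,t^{1/3}(5+\ln t)$. Divide by $\sqrt n=\sqrt{dt}$. □

Summing these increments gives Barron's estimate.

**Theorem 2.3 (Barron)** *If $\|f\|_{H_d}<\infty$, then for every positive integer $n$ there is $g\in span_nH_d$ with $\|f-g\|\le300\sqrt{d/n}\,\|f\|_{H_d}$.*

**Proof.** In Proposition 2.2, the triangle inequality gives $r_d\le\sqrt d$. So for every $k\in\{d,2d,4d,\dots\}$,
$$r_k\le\sqrt d\,\Big(1+\sum_{j\ge0}2^{-j/6}(5+j\ln2)\Big)\le100\sqrt d.\tag{4}$$
Indeed, with $q=2^{-1/6}$ the series equals $5/(1-q)+q\ln2/(1-q)^2<98$.

By scaling and density, it suffices to approximate every $f\in conv\,G$ within $200\sqrt{2d/n}$, because $200\sqrt2<300$. If $n<d$, the zero function does so. Otherwise choose $k\in\{d,2d,4d,\dots\}$ with $n/2<k\le n$.

The function $f$ is the mean of a random element $h$ of a finite subset of $G$. Take copies $h_i,h_i'$ of $h$ and uniform signs $\eta_i$, all independent. With sums over $i=1,\dots,k$, the usual symmetrization gives
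$$\mathbb E\Big\|\sum(h_i-f)\Big\|\le\mathbb E\Big\|\sum(h_i-h_i')\Big\|=\mathbb E\Big\|\sum\eta_i(h_i-h_i')\Big\|\le2\,\mathbb E\Big\|\sum\eta_ih_i\Big\|\le200\sqrt{dk}.$$
The first step is Jensen's inequality, and the last is (4) with $g_i=\eta_ih_i$. Hence some realization of $\frac1k\sum h_i\in span_nH_d$ is within $200\sqrt{d/k}\le200\sqrt{2d/n}$ of $f$. □

For a functional $\Phi:\mathcal M(\Omega)\to\mathcal R$, the *modulus of continuity* at $f^o$ is the nondecreasing function
$$\omega(\delta)=\sup\{|\Phi(f)-\Phi(f^o)|:\|f-f^o\|\le\delta\},\qquad0\le\delta\le\infty.$$
The following is Theorem 2.5 of [7], with an explicit constant, with $d$ in place of $d+1$, and without compactness of $\Omega$.

**Theorem 2.4 (Kůrková)** *Let $\Phi:\mathcal M(\Omega)\to\mathcal R$ attain its minimum at $f^o$ and be continuous there, with modulus $\omega$. Let $\varepsilon_n>0$ tend to zero, and let $f_n\in span_nH_d$ satisfy $\Phi(f_n)<\inf_{span_nH_d}\Phi+\varepsilon_n$. Then for every positive integer $n$:*

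*(i)* $\displaystyle\inf_{f\in span_nH_d}\Phi(f)-\Phi(f^o)\le\omega\big(300\sqrt{d/n}\,\|f^o\|_{H_d}\big)$;

*(ii) if $\|f^o\|_{H_d}<\infty$, then*
$$\Phi(f_n)-\Phi(f^o)\le\omega\big(300\sqrt{d/n}\,\|f^o\|_{H_d}\big)+\varepsilon_n,$$
*and the sequence $\{f_n\}$ is $\Phi$-minimizing, that is, $\Phi(f_n)\to\Phi(f^o)$.*

**Proof.** (i) This is trivial if the variation is infinite. Otherwise evaluate $\Phi$ at the network that Theorem 2.3 provides for $f^o$.

(ii) The inequality follows from (i). Its left-hand side is nonnegative, and its right-hand side tends to zero by continuity at $f^o$. □

In [7], this theorem is applied to the *empirical error* $\mathcal E_z(f)=\frac1m\sum_{j=1}^m(f(u_j)-v_j)^2$ of a sample $z=\{(u_j,v_j)\}_{j=1}^m\subset\Omega\times\mathcal R$. This special case does not require uniform approximation. Maurey's well-known variance argument [11] gives a bound that implies Corollary 2.6 of [7]; see also Kůrková's later treatment [8].

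**Proposition 2.5** *If $\mathcal E_z(f^o)=0$ and $s=\|f^o\|_{H_d}<\infty$, then $\inf_{span_nH_d}\mathcal E_z\le s^2/n$. Hence every $f_n$ within $\varepsilon_n$ of this infimum satisfies $\mathcal E_z(f_n)\le s^2/n+\varepsilon_n$.*

**Proof.** Given $\delta>0$, choose $f\in conv\,G$ with $\|f^o-sf\|\le\delta$, and take $h_i$ as above. At each $u_j$, the network $\frac sn\sum_{i=1}^nh_i$ has variance at most $s^2/n$ and mean within $\delta$ of $v_j$. So its expected empirical error is at most $s^2/n+\delta^2$. □

## 3 Samples with large variation with respect to half-spaces

Theorem 3.2 of [7] complements these rates with samples whose interpolants all have exponentially large variation. For completeness, we derive it from Proposition 2.1, with outputs $\pm1$. The use of random signs for this purpose is known; see [9].

**Theorem 3.1** *For every positive integer $d$ there is $v:\{0,1\}^d\to\{-1,1\}$ such that every extension $f$ of $v$ to a set $\Omega\supseteq\{0,1\}^d$ satisfies*
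$$\|f\|_{H_d}\ge\frac{2^{(d-1)/2}}{d\sqrt{\ln2}}.$$

**Proof.** For $d\le4$ the bound is less than 2. Since $|f(u)-f(u')|\le\|f\|_{H_d}$, any nonconstant $v$ will do.

Let $d\ge5$ and $m=2^d$. Apply Proposition 2.1 in dimension $d+1$, with $t=m/(d+1)$, to the $m$ functions $(a,b)\mapsto\vartheta(a\cdot u+b)$, $u\in\{0,1\}^d$. It shows that the number of restrictions of elements of $G$ to $\{0,1\}^d$ is at most
$$2\Big(\frac{em}{d+1}\Big)^{d+1}=2^{d^2}\Big(\frac{2e}{d+1}\Big)^{d+1}\le2^{d^2}.$$
Choose $v$ uniformly at random and write $v\cdot g=\sum_uv(u)g(u)$. For $g\in G$ and $\lambda>0$, we have $\mathbb Ee^{\lambda v\cdot g}\le(\cosh\lambda)^m\le e^{\lambda^2m/2}$. Summing over the restrictions and taking $\lambda=d\sqrt{2\ln2/m}$, we find a $v$ with
$$\max_{g\in G}v\cdot g\le\frac{d^2\ln2}{\lambda}+\frac{\lambda m}2=d\sqrt{2m\ln2}.$$
Every extension $f$ of this $v$ satisfies $m=v\cdot f\le\|f\|_{H_d}\,d\sqrt{2m\ln2}$, which is the claim. □

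## 4 Discussion

The proof of Theorem 2.4 consists of a count of regions, symmetrization, one Taylor expansion and one numerical series. The standard proof also needs the count, symmetrization and a series. In addition it needs a concentration inequality, a packing lemma, a hierarchy of nets and a decomposition of every function along that hierarchy. None of these occurs here. The logarithm produced by counting is harmless because it enters only the error of a doubling step, where it is multiplied by $(n/d)^{-1/6}$. We have not tried to make the constant 300 small.

Half-spaces enter only through Proposition 2.1. By Sauer's lemma [12] and the inequality $\sum_{i\le d}\binom ki\le t^d(1+1/t)^k$, the same count holds for the traces on $k$ points of any set system of VC-dimension $d\ge1$. For finite such systems, the argument therefore also yields $\varepsilon$-approximations of size $O(d/\varepsilon^2)$. We do not claim the finer relative approximations treated in [4].

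The replacement estimate for a smoothed maximum is a form of Chatterjee's Theorems 1.3 and 1.4 in [2]. Chernozhukov, Chetverikov and Kato [3] use the same smoothing to compare empirical processes with Gaussian ones, after passing to a net. Hanneke and Moran [6] compare different sample sizes by means of Hoeffding's inequality and union bounds. What we have not found in earlier work is the conditional matching of moments (2) between samples of sizes $2n$ and $n$, and its use to obtain the rate $\sqrt{d/n}$ directly from the count of regions.
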